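\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\mi}[1]{\mathit{#1}}
\newcommand{\Bmc}{\mathcal{B}}
\newcommand{\Cmc}{\mathcal{C}}
\newcommand{\Dmc}{\mathcal{D}}
\newcommand{\Emc}{\mathcal{E}}
\newcommand{\Rmc}{\mathcal{R}}
\newcommand{\Umc}{\mathcal{U}}
\newcommand{\Vmc}{\mathcal{V}}
\newcommand{\facts}{\mi{Facts}}
\newcommand{\lits}{\mi{Lits}}
\newcommand{\fix}{\mi{fix}}
\newcommand{\noeff}{\mi{ne}}
\newcommand{\upd}{\mathsf{upd}}
\newcommand{\Ex}{\mi{Ex}}
\newcommand{\Un}{\mi{Un}}
\newcommand{\Cl}{\mi{Cl}}
\newcommand{\No}{\mi{No}}
\newcommand{\On}{\mi{On}}
\newcommand{\Off}{\mi{Off}}
\newcommand{\np}{\ensuremath{\mathrm{NP}}}
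\newcommand{\conp}{\ensuremath{\mathrm{coNP}}}
\newcommand{\sigtwo}{\ensuremath{\Sigma^p_2}}
\newcommand{\pitwo}{\ensuremath{\Pi^p_2}}

\title{Optimal Repairs under Universal Constraints:\\
Short Proofs for Query Answering and Active Integrity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives short proofs of the two central results of Bienvenu and
Bourgaux (KR 2023) on symmetric difference repairs of prioritized databases
with universal constraints. The first concerns conjunctive queries over
Pareto-, globally- or completion-optimal repairs: in data complexity, query
answering is \sigtwo-complete under brave semantics and \pitwo-complete under
CQA and intersection semantics. The second identifies the Pareto-optimal
repairs with the founded, grounded and justified repairs of the active
integrity constraints associated with the prioritized database. We derive both
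from the definitions, using no outside result other than the hardness of
(quantified) Boolean satisfiability. The main new step is a small certificate
that a repair is not completion-optimal. It also shows that checking
completion-optimal repairs is \conp-complete in data complexity, a case that
was left open.
\end{abstract}

\section{Introduction}\label{sec:intro}

A database that violates its integrity constraints can still be queried
through its \emph{repairs}, the consistent databases that differ minimally from
it. One may ask for the answers that hold in all repairs, as in
\emph{consistent query answering} (CQA) \citep{ABC99}, in some repair
\citep{BR13}, or in the intersection of the repairs \citep{LLRRS10}. For denial
constraints, \citet{SCM12} used a priority relation between conflicting facts
to select \emph{Pareto-}, \emph{globally-} and \emph{completion-optimal}
repairs. For the larger class of \emph{universal constraints}, where a repair
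may need to insert facts, CQA is \pitwo-complete in data complexity even
without priorities \citep{SC10,APS16}.

\citet{BB23} combined these two settings and obtained two central
results.\footnote{Numbered statements from that paper refer to its long
version.} Their Theorem~3 determines the data complexity of query answering for
all three semantics and all three kinds of optimal repair. Their Proposition~7
shows that Pareto-optimal repairs are the founded, grounded and justified
repairs of an associated set of \emph{active integrity constraints} (AICs).

The original proofs, which are the only ones we know of, rest on a long
sequence of intermediate results. Repairs are related to conflicts through a
duality between hitting sets. The upper bound for completion-optimal repairs
then uses the existence and uniqueness of an optimal repair for a total
priority, an algorithm for recognizing conflicts, and a \sigtwo{} procedure
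that guesses an ordering together with a family of conflicts. The lower bounds
are imported from \citet{SC10}. The result on AICs goes through a theorem on
sets of AICs closed under resolution, whose proof involves prime implicants and
a reformulation of groundedness. We show that the two central results can be
proved without these steps.

We first treat query answering. Instead of certifying that a repair is
completion-optimal, we certify that it is not, by a set of literals on which
the greedy procedure of \citet{SCM12} gets stuck. Verifying this certificate
involves neither conflicts nor completions. Hence repair checking is in \conp{}
for every kind of optimal repair, and the same guess-and-check argument gives
all nine upper bounds. In particular, we close the gap between \conp{} and
\sigtwo{} left by Theorem~2 of \citet{BB23}. All lower bounds come from one
short reduction, given in full, which applies the saturation technique of
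\citet{EG95}.

We then turn to AICs. For subset repairs, it is known that Pareto-optimality
amounts to a local condition on each discarded fact \citep{BB20}. We observe
that, for the AICs associated with a prioritized database, the definitions of
founded, grounded and justified repairs each unfold to this same condition.

\section{Preliminaries}\label{sec:prelim}

The definitions in this section are those of \citet{BB23}, in lighter notation.

\subsubsection*{Databases and constraints}
A \emph{database} is a finite set of facts over a finite schema whose
predicates have positive arity. A \emph{universal constraint} is the universal
closure of a formula
\[
R_1(\mathbf{t}_1)\wedge\dots\wedge R_n(\mathbf{t}_n)\wedge\varepsilon
\rightarrow P_1(\mathbf{u}_1)\vee\dots\vee P_m(\mathbf{u}_m)
\qquad(n\geq 1,\ m\geq 0),
\]
where $\varepsilon$ is a conjunction of inequalities and every term of a
$\mathbf{u}_j$ occurs in some $\mathbf{t}_i$ (\emph{safety}). An empty
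disjunction is written $\bot$. Throughout, $\Dmc$ is a database and $\Cmc$ a
finite set of universal constraints. A database is \emph{consistent} if it
satisfies $\Cmc$, as the empty database does.

\subsubsection*{Repairs and conflicts}
A \emph{repair} of $\Dmc$ is a consistent database $\Rmc$ whose symmetric
difference $\Rmc\Delta\Dmc$ is inclusion-minimal. Let $\facts$ be the set of
facts over the constants of $\Dmc$. Its subsets are called \emph{candidates}.
The literals of $\Dmc$, and those \emph{kept} by a database $\Bmc$, are
\[
\lits=\Dmc\cup\{\neg\alpha\mid\alpha\in\facts\setminus\Dmc\},
\qquad
K(\Bmc)=\{\lambda\in\lits\mid\Bmc\models\lambda\}.
\]
We call $S\subseteq\lits$ \emph{viable} if $S\subseteq K(\Bmc)$ for some
consistent $\Bmc$. A \emph{conflict} is a minimal non-viable subset of $\lits$.
Thus a subset of $\lits$ is viable iff it includes no conflict.

\subsubsection*{Priorities and optimal repairs}
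A \emph{priority relation} is an acyclic relation $\succ$ on $\lits$ that only
relates literals sharing a conflict. We then call $(\Dmc,\Cmc,\succ)$ a
\emph{prioritized database}. A \emph{completion} of $\succ$ is a priority
relation that includes $\succ$ and relates, in one direction or the other, any
two distinct literals sharing a conflict. A literal $\lambda\in T$ is
\emph{$\succ$-maximal in $T$} if no $\mu\in T$ satisfies $\mu\succ\lambda$. By
acyclicity, every nonempty $T\subseteq\lits$ has such a literal.

\begin{definition}
Let $\Rmc$ be a repair and $\Bmc$ a consistent database. Call the literals of
$K(\Bmc)\setminus K(\Rmc)$ \emph{gained} and those of
$K(\Rmc)\setminus K(\Bmc)$ \emph{lost}. Then $\Bmc$ is
\begin{itemize}
\item a \emph{Pareto improvement} of $\Rmc$ if some gained $\lambda$ satisfies
$\lambda\succ\mu$ for all lost $\mu$;
\item a \emph{global improvement} of $\Rmc$ if $K(\Bmc)\neq K(\Rmc)$ and for
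each lost $\mu$, some gained $\lambda$ satisfies $\lambda\succ\mu$.
\end{itemize}
A repair is \emph{Pareto-optimal} (resp.\ \emph{globally-optimal}) if it has no
Pareto (resp.\ global) improvement, and \emph{completion-optimal} if it is
globally-optimal w.r.t.\ some completion of $\succ$.
\end{definition}

We refer to these as P-, G- and C-repairs, and to arbitrary repairs as
S-repairs.

\subsubsection*{Query answering}
Let $\mathrm{X}\in\{\mathrm{S,P,G,C}\}$. A tuple $\mathbf{a}$ is an answer to a
conjunctive query $q$ under \emph{X-brave}, \emph{X-CQA} or
\emph{X-intersection} semantics if $q(\mathbf{a})$ holds, respectively, in some
X-repair, in every X-repair, or in the intersection of the X-repairs.

\section{Characterizations of Optimal Repairs}\label{sec:char}

In this section, we describe repairs, Pareto-optimal repairs and
completion-optimal repairs in terms of viable sets.

\subsection{Repairs as Maximal Viable Sets}

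The following lemma corresponds to Proposition~2 of \citet{BB23}. No
hitting-set duality is needed, because the viable sets are by definition the
downward closure of the sets $K(\Bmc)$ with $\Bmc$ consistent.

\begin{lemma}\label{lem:viable}
If $\Bmc$ is consistent, then so is the candidate $\Bmc\cap\facts$, and it
keeps the same literals. All repairs are candidates, and $K$ is a bijection
from the repairs to the maximal viable sets.
\end{lemma}
\begin{proof}
Consider a ground instance of a constraint that is violated in
$\Bmc\cap\facts$. By safety, all its relational atoms lie in $\facts$, so it is
also violated in $\Bmc$. The first claim follows. As
$(\Bmc\cap\facts)\Delta\Dmc=(\Bmc\Delta\Dmc)\cap\facts$, only candidates matter
in the definition of a repair. For candidates,
$\Bmc\Delta\Dmc\subseteq\Bmc'\Delta\Dmc$ iff $K(\Bmc)\supseteq K(\Bmc')$. Hence
$K$ maps the repairs bijectively to the maximal members of
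$\{K(\Bmc)\mid\Bmc\text{ consistent}\}$, and this family has the same maximal
members as its downward closure.
\end{proof}

\subsection{Reasons and Obstructions}

Fix a repair $\Rmc$ and write $K$ for $K(\Rmc)$.

\begin{definition}
A \emph{reason} for a literal $\lambda\in\lits\setminus K$ is a conflict $\Emc$
such that $\Emc\setminus K=\{\lambda\}$ and $\lambda\not\succ\mu$ for all
$\mu\in\Emc$.
\end{definition}

For subset repairs, the next lemma is the correspondence with stable extensions
of \citet[Theorem~35]{BB20}, which also underlies recent encodings
\citep{BBJM26}. For universal constraints, it is implicit in the original proof
of the result on AICs.

\begin{lemma}\label{lem:pareto}
$\Rmc$ is Pareto-optimal iff every $\lambda\in\lits\setminus K$ has a reason.
\end{lemma}
\begin{proof}
Let $S_\lambda=\{\lambda\}\cup\{\mu\in K\mid\lambda\not\succ\mu\}$. By
definition, a consistent $\Bmc$ is a Pareto improvement iff
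$S_\lambda\subseteq K(\Bmc)$ for some $\lambda\in\lits\setminus K$. So $\Rmc$
is Pareto-optimal iff each of these sets $S_\lambda$ includes a conflict. Since
$K$ includes none, the conflicts included in $S_\lambda$ are exactly the
reasons for $\lambda$.
\end{proof}

For denial constraints, \citet{SCM12} obtain the completion-optimal repairs
greedily: pick a maximal fact among those that remain, and keep it if possible.
The idea goes back to the preferred subtheories of \citet{Brewka89}. The next
definition describes a set $T$ of remaining literals from which every possible
pick leads away from $\Rmc$.

\begin{definition}
An \emph{obstruction} for $\Rmc$ is a nonempty set $T\subseteq\lits$ such that
for every $\lambda$ that is $\succ$-maximal in $T$, we have $\lambda\notin K$
and $(K\setminus T)\cup\{\lambda\}$ is viable.
\end{definition}

\begin{lemma}\label{lem:completion}
$\Rmc$ is completion-optimal iff it has no obstruction.
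\end{lemma}
\begin{proof}
Suppose that $T$ is an obstruction, and let $\succ'$ be any completion. Take
$\lambda$ that is $\succ'$-maximal, hence $\succ$-maximal, in $T$. Then
$\lambda\notin K$. A conflict $\Emc$ with $\Emc\setminus K=\{\lambda\}$ is not
included in the viable set $(K\setminus T)\cup\{\lambda\}$, so it contains some
$\mu\in K\cap T$. The completion relates $\lambda$ and $\mu$, and maximality
forces $\lambda\succ'\mu$. Thus $\lambda$ has no reason w.r.t.\ $\succ'$. By
Lemma~\ref{lem:pareto}, $\Rmc$ has a Pareto improvement w.r.t.\ $\succ'$, which
is also a global improvement. So $\Rmc$ is not completion-optimal.

Suppose now that there is no obstruction. Start with $T_1=\lits$. As long as
$T_i$ is nonempty, it has a $\succ$-maximal literal $\lambda_i$ such that
\begin{equation}\label{eq:pick}
\lambda_i\in K\quad\text{or}\quad(K\setminus T_i)\cup\{\lambda_i\}
\text{ is not viable,}
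\end{equation}
and we set $T_{i+1}=T_i\setminus\{\lambda_i\}$. This enumerates $\lits$ so that
$\lambda_i\succ\lambda_j$ implies $i<j$. We therefore obtain a completion by
letting $\lambda_i\succ'\lambda_j$ iff $i<j$ and the two literals share a
conflict. Assume that $\Bmc$ is a global improvement w.r.t.\ $\succ'$, and let
$\lambda_i$ be the first literal on which $K(\Bmc)$ and $K$ differ. Every lost
literal is preceded by a gained one, so $\lambda_i$ is gained. But then
$\lambda_i\notin K$ and $(K\setminus T_i)\cup\{\lambda_i\}\subseteq K(\Bmc)$,
contradicting~\eqref{eq:pick}.
\end{proof}

Different maximal literals of an obstruction may need different databases to
witness viability, as the next example shows.

\begin{example}
Let $\Dmc=\{A_1(c),A_2(c),B_1(c),B_2(c)\}$ with $A_i(c)\succ B_i(c)$ for
$i=1,2$. Let $\Cmc$ state that any two of the four predicates are disjoint,
except for $B_1$ and $B_2$. The repair $\{B_1(c),B_2(c)\}$ is globally-optimal,
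since an improvement would have to contain both $A_1(c)$ and $A_2(c)$. It is
not completion-optimal: $T=\Dmc$ is an obstruction, with witnesses $\{A_1(c)\}$
and $\{A_2(c)\}$.
\end{example}

\section{Complexity Analysis}\label{sec:complexity}

We consider query answering and \emph{X-repair checking}, which asks whether a
given candidate is an X-repair of a given prioritized database. In data
complexity, the schema, the constraints and the query are fixed. So $\facts$
has polynomial size, and constraints and queries can be evaluated on a
candidate in polynomial time.

\begin{theorem}\label{thm:checking}
For universal constraints and $\mathrm{X}\in\{\mathrm{S,P,G,C}\}$, the data
complexity of X-repair checking is \conp-complete.
\end{theorem}

\begin{theorem}\label{thm:answering}
For universal constraints and $\mathrm{X}\in\{\mathrm{S,P,G,C}\}$, the data
complexity of conjunctive query answering is \sigtwo-complete under X-brave
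semantics, and \pitwo-complete under X-CQA and X-intersection semantics.
\end{theorem}

For P, G and C, Theorem~\ref{thm:answering} is Theorem~3 of \citet{BB23}. In
Theorem~\ref{thm:checking}, the case S is due to \citet{SC10} and the cases P
and G to \citet{BB23}. The upper bound for C is, to our knowledge, new.

\subsection{Upper Bounds}

With Lemma~\ref{lem:completion}, the guess-and-check argument that \citet{BB23}
use for P and G covers C as well.

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:checking}
and~\ref{thm:answering}]
A consistent candidate $\Rmc$ fails to be an X-repair iff one of the following
exists:
\begin{itemize}
\item a consistent $\Bmc$ with $K(\Bmc)\supsetneq K(\Rmc)$;
\item when X is P (resp.\ G), a Pareto (resp.\ global) improvement;
\item when X is C, a nonempty $T\subseteq\lits$ whose $\succ$-maximal literals
lie outside $K(\Rmc)$, together with, for each such literal $\lambda$, a
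consistent $\Bmc_\lambda$ satisfying $(K(\Rmc)\setminus T)\cup\{\lambda\}$.
\end{itemize}
By Lemma~\ref{lem:viable}, all these databases can be taken to be candidates.
The certificates thus have polynomial size and are verified in polynomial time,
so X-repair checking is in \conp.

To show that $\mathbf{a}$ is a brave answer (resp.\ is not a CQA answer), guess
a candidate in which $q(\mathbf{a})$ holds (resp.\ fails), and check with an
\np{} oracle that it is an X-repair. To show that $\mathbf{a}$ is not an
intersection answer, guess and check at most $|\facts|$ X-repairs whose
intersection, taken within $\facts$, falsifies $q(\mathbf{a})$. This is sound
because $q$ is monotone. It is complete because we can choose, for each fact
outside the full intersection, one X-repair that omits it.
\end{proof}

\subsection{Lower Bounds}

Deciding the truth of
$\Phi=\exists\mathbf{u}\,\forall\mathbf{v}\,\neg\varphi$, with $\varphi$ a
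propositional 3CNF, is \sigtwo-complete \citep{Stockmeyer76,Wrathall76}. It is
\conp-complete when $\mathbf{u}$ is empty \citep{Cook71}. We adapt the
saturation encoding of \citet{EG95}, reading $\No(x)$ as ``literal $x$ is
false''. The fixed constraints are
\begin{align*}
\tau_1&:\ \Ex(x,y)\rightarrow\No(x)\vee\No(y) &
\tau_4&:\ \Un(x,y)\wedge\On(z)\rightarrow\No(x)\\
\tau_2&:\ \Un(x,y)\rightarrow\No(x)\vee\No(y) &
\tau_5&:\ \Un(x,y)\wedge\On(z)\rightarrow\No(y)\\
\tau_3&:\ \Cl(z,x_1,x_2,x_3)\wedge\textstyle\bigwedge_{i=1}^3\No(x_i)
\rightarrow\On(z) &
\tau_6&:\ \On(z)\wedge\Off(z)\rightarrow\bot.
\end{align*}
The constants are the propositional literals and a further constant $s$. The
database $\Dmc$ consists of $\Ex(u,\bar u)$ for $u\in\mathbf{u}$,
$\Un(v,\bar v)$ for $v\in\mathbf{v}$, $\Cl(s,\ell_1,\ell_2,\ell_3)$ for each
clause $\ell_1\vee\ell_2\vee\ell_3$ of $\varphi$, and $\Off(s)$. Each valuation
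$\sigma$ of $\mathbf{u}$ gives a consistent candidate
\[
\Bmc_\sigma=(\Dmc\setminus\{\Off(s)\})\cup\{\On(s)\}\cup
\{\No(\ell)\mid\ell\text{ is over }\mathbf{v}\text{ or is false under }\sigma\}.
\]

\begin{lemma}\label{lem:reduction}
$\Phi$ is true iff some repair of $\Dmc$ contains $\On(s)$.
\end{lemma}
\begin{proof}
($\Rightarrow$) Let $\sigma$ be a valuation of $\mathbf{u}$ with no extension
satisfying $\varphi$, and take a repair $\Rmc$ with
$\Rmc\Delta\Dmc\subseteq\Bmc_\sigma\Delta\Dmc$. It contains all $\Ex$-, $\Un$-
and $\Cl$-facts of $\Dmc$, and its $\No$-facts lie in $\Bmc_\sigma$. By
$\tau_1$ and $\tau_2$, $\sigma$ extends to a valuation $\nu$ of all variables
such that $\No(\ell)\in\Rmc$ whenever $\ell$ is false under $\nu$. Some clause
is false under $\nu$, so $\tau_3$ gives $\On(s)\in\Rmc$.

($\Leftarrow$) Let $\Rmc$ be a repair containing $\On(s)$. By $\tau_1$, we can
choose $\sigma$ so that whenever $\Ex(u,\bar u)\in\Rmc\cap\Dmc$, the literal
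$\ell\in\{u,\bar u\}$ falsified by $\sigma$ has $\No(\ell)\in\Rmc$. Assume that
some extension $\nu$ of $\sigma$ satisfies $\varphi$, and let
\[
\Bmc=(\Rmc\cap\Dmc)\cup
\{\No(\ell)\in\Rmc\mid\ell\text{ is a literal false under }\nu\}.
\]
Then $\Bmc$ satisfies $\tau_1$ by the choice of $\sigma$, $\tau_2$ because
$\Rmc$ contains $\On(s)$ and satisfies $\tau_4$ and $\tau_5$, $\tau_3$ because
no clause is false under $\nu$, and $\tau_4$--$\tau_6$ because it has no
$\On$-fact. As $\Bmc\Delta\Dmc\subsetneq\Rmc\Delta\Dmc$, this contradicts the
minimality of $\Rmc$. So $\sigma$ witnesses $\Phi$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:checking}
and~\ref{thm:answering}]
Let $\succ$ be empty. An improvement of a repair $\Rmc$ then loses no literal,
and an obstruction is disjoint from $K(\Rmc)$. Either would give a viable
proper superset of $K(\Rmc)$. So every repair is an X-repair, for all X.

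A repair contains exactly one of $\On(s)$ and $\Off(s)$: $\tau_6$ forbids
having both, and if it had neither, $\Off(s)$ could be restored. By
Lemma~\ref{lem:reduction}, $\Phi$ is true iff the query $\On(s)$ holds under
brave semantics, iff the query $\Off(s)$ fails under CQA semantics. For a
single fact, the CQA and intersection semantics agree. This proves
Theorem~\ref{thm:answering}.

Finally, let $\mathbf{u}$ be empty, so that there is only one $\Bmc_\sigma$. If
$\Bmc_\sigma$ is a repair, then $\Phi$ is true by Lemma~\ref{lem:reduction}. If
$\Phi$ is true, then the repair $\Rmc$ from the first half of that lemma's
proof contains $\On(s)$, and $\tau_4$--$\tau_6$ force $\Rmc=\Bmc_\sigma$. This
proves Theorem~\ref{thm:checking}.
\end{proof}

\section{Links with Active Integrity Constraints}\label{sec:aics}

An AIC \citep{FGZ04} attaches to a constraint the actions that may be used when
it is violated. We only need ground AICs, for which we follow the presentation
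of \citet{BB23}.

\subsection{Preliminaries on Ground AICs}

\subsubsection*{Actions and constraints}
An \emph{action} is an insertion $+\alpha$ or a deletion $-\alpha$ of a fact.
Put $\fix(\alpha)=-\alpha$ and $\fix(\neg\alpha)=+\alpha$. If a set $\Umc$ of
actions contains no pair $+\alpha,-\alpha$, then $\Dmc\circ\Umc$ denotes the
result of applying it to $\Dmc$. A \emph{ground AIC} $r$ has the form
$\lambda_1\wedge\dots\wedge\lambda_n\rightarrow\upd(r)$, where the $\lambda_i$
are ground literals and
$\emptyset\neq\upd(r)\subseteq\{\fix(\lambda_1),\dots,\fix(\lambda_n)\}$. The
literal $\lambda_i$ is \emph{updatable} in $r$ if $\fix(\lambda_i)\in\upd(r)$.
A database \emph{violates} $r$ if it satisfies all the $\lambda_i$.

A set of actions \emph{satisfies} $\alpha$ if it contains $+\alpha$, and
$\neg\alpha$ if it contains $-\alpha$. It is \emph{closed} under a set $\eta$
of ground AICs if it meets $\upd(r)$ whenever it satisfies all non-updatable
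literals of $r\in\eta$.

\subsubsection*{Repair updates}
An \emph{r-update} of $\Dmc$ w.r.t.\ $\eta$ is an inclusion-minimal $\Umc$ such
that $\Dmc\circ\Umc$ is defined and violates no AIC of $\eta$. The four classes
below come from \citet{CGSZ06}, \citet{CGEN13}, \citet{CF16} and \citet{CT11},
respectively.

\begin{definition}
An r-update $\Umc$, and likewise the database $\Rmc=\Dmc\circ\Umc$, is called
\begin{itemize}
\item \emph{founded} if each $A\in\Umc$ belongs to $\upd(r)$ for some
$r\in\eta$ violated by $\Dmc\circ(\Umc\setminus\{A\})$;
\item \emph{well-founded} if $\Umc$ can be listed as $A_1,\dots,A_n$ so that
each $A_i$ belongs to $\upd(r)$ for some $r\in\eta$ violated by
$\Dmc\circ\{A_1,\dots,A_{i-1}\}$;
\item \emph{grounded} if for each $\Vmc\subsetneq\Umc$, the set
$\Umc\setminus\Vmc$ meets $\upd(r)$ for some $r\in\eta$ violated by
$\Dmc\circ\Vmc$;
\item \emph{justified} if $\noeff\cup\Umc$ is minimal among the supersets of
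$\noeff$ closed under $\eta$, where
\[
\noeff=\{+\alpha\mid\alpha\in\Dmc\cap\Rmc\}\cup
\{-\alpha\mid\alpha\in\facts\setminus(\Dmc\cup\Rmc)\}.
\]
\end{itemize}
\end{definition}

\subsection{From Priorities to AICs}

\citet{BB23} associate with $(\Dmc,\Cmc,\succ)$ the set $\eta$ containing, for
each conflict $\Emc$, the AIC
\[
r_\Emc:\quad\bigwedge_{\lambda\in\Emc}\lambda\ \rightarrow\
\{\fix(\lambda)\mid\lambda\in\Emc\text{ and }\lambda\not\succ\mu
\text{ for all }\mu\in\Emc\}.
\]
We can now prove their Proposition~7.

\begin{theorem}\label{thm:aic}
Let $(\Dmc,\Cmc,\succ)$ be a prioritized database with universal constraints,
and let $\eta$ be its associated set of AICs. The Pareto-optimal repairs
coincide with the founded, with the grounded, and with the justified repairs of
$\Dmc$ w.r.t.\ $\eta$, and they are all well-founded.
\end{theorem}
\begin{proof}
An action outside $\fix(\lits)$ either has no effect on $\Dmc$ or concerns a
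fact that does not occur in $\eta$. So every r-update has the form $\fix(M)$
with $M\subseteq\lits$. For any such $M$, the candidate $\Dmc\circ\fix(M)$
keeps exactly the literals of $\lits\setminus M$, and therefore
\begin{equation}\label{eq:violation}
\Dmc\circ\fix(M)\text{ violates }r_\Emc
\quad\text{iff}\quad\Emc\cap M=\emptyset.
\end{equation}
Hence $\fix(M)$ is an r-update iff $\lits\setminus M$ is a maximal viable set,
that is, by Lemma~\ref{lem:viable}, iff $\Dmc\circ\fix(M)$ is a repair.

Fix such an $M$, and let $\Umc=\fix(M)$ and $\Rmc=\Dmc\circ\Umc$. A reason for
$\lambda\in M$ is a conflict $\Emc$ with $\Emc\cap M=\{\lambda\}$ and
$\fix(\lambda)\in\upd(r_\Emc)$. By Lemma~\ref{lem:pareto}, $\Rmc$ is
Pareto-optimal iff
\begin{equation}\label{eq:reasons}
\text{every }\lambda\in M\text{ has a reason.}\tag{$*$}
\end{equation}

\emph{Founded.} By \eqref{eq:violation} applied to $M\setminus\{\lambda\}$, the
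definition of foundedness is exactly \eqref{eq:reasons}.

\emph{Grounded and well-founded.} If $\Emc$ is a reason for $\lambda$, then by
\eqref{eq:violation}, $\Dmc\circ\Vmc$ violates $r_\Emc$ for every
$\Vmc\subseteq\Umc\setminus\{\fix(\lambda)\}$. So \eqref{eq:reasons} implies
that $\Umc$ is grounded, and that it is well-founded in any order. Conversely,
a grounded $\Umc$ is founded: take $\Vmc=\Umc\setminus\{A\}$.

\emph{Justified.} The sets between $\noeff$ and $\noeff\cup\Umc$ are the sets
$\noeff\cup\fix(M')$ with $M'\subseteq M$. Among the literals of $\lits$, each
of these sets satisfies exactly those outside $M$. It thus satisfies the
non-updatable literals of $r_\Emc$ iff all literals of $\Emc\cap M$ are
updatable in $r_\Emc$. Call such conflicts \emph{active}. Since $\noeff$ is
disjoint from $\fix(\lits)$, the set $\noeff\cup\fix(M')$ is closed iff $M'$
meets every active conflict. Now $M$ itself meets every conflict. So $\Umc$ is
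justified iff no $\lambda$ can be removed from $M$ without missing an active
conflict, that is, iff every $\lambda\in M$ has an active conflict $\Emc$ with
$\Emc\cap M=\{\lambda\}$. This is again \eqref{eq:reasons}.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

We derived the complexity of query answering and the correspondence with AICs
from three elementary lemmas on viable sets and one reduction. Pareto-optimality
means that every discarded literal has a reason, and completion-optimality
means that there is no obstruction. The latter also determines the one entry
left open in the complexity table of \citet{BB23} for universal constraints.

We did not reprove the other results of that paper, such as those on
recognizing conflicts, on bounding their size, and on AICs closed under
resolution. They are of independent interest, and the proofs above do not use
them. Since obstructions can be verified without computing conflicts, it would
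be interesting to know whether they lead to practical SAT encodings of
completion-optimal repair checking when the conflicts are too numerous to list.

\end{document}
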